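\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\psum}{\sideset{}{'}\sum}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{Entanglement in random pure states:\\ Spectral density and average entropy from interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entanglement of a bipartite pure state is determined by its Schmidt eigenvalues. Kumar and Pandey computed the density of these eigenvalues and the average von Neumann entropy for uniformly random real, complex and quaternion states. We give an elementary derivation for all three classes and all subsystem dimensions $M\ge N\ge2$. The densities come from averaging the Lagrange and Hermite interpolation formulae with the eigenvalues as nodes, so that no Pfaffians or skew-orthogonal polynomials are needed. In the real and quaternion cases the entropy is an expression of Page's type corrected by a single sum of positive terms. The first term of each sum suffices to prove that the average entropy increases strictly from the real to the complex to the quaternion class, as Kumar and Pandey had observed numerically.
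\end{abstract}

\section{Introduction}

Random pure states are the usual benchmark for entanglement in a chaotic quantum system. According to the behaviour of the system under time reversal, their coefficients are real, complex or quaternion. These are the orthogonal, unitary and symplectic classes, with Dyson index $\beta=1,2,4$.

The unitary class is the best understood. Page's formula for its average entropy \cite{Page} was proved in \cite{FK,SR,Sen}, and a recent derivation uses characters of the symmetric group \cite{vG}. Its spectral density is treated in \cite{ATK,FN}. Vivo \cite{Vivo} found the orthogonal density when the smaller dimension is even. Kumar and Pandey \cite{KP} obtained the density and the average entropy for all three classes and all dimensions. From numerical values of their formulae they concluded that the symplectic class is the most entangled on average.

Much of the difficulty lies in the level densities of the orthogonal and symplectic Wishart-Laguerre ensembles, which \cite{KP} quotes from earlier work. Their standard derivation, given compactly by Adler, Forrester, Nagao and van Moerbeke \cite{AFNM}, has three stages. One writes the correlation functions as quaternion determinants, constructs skew-orthogonal polynomials, and sums the resulting kernel. Odd dimension requires a separate calculation for $\beta=1$. Widom's method \cite{Widom} avoids the skew-orthogonal polynomials, but it too starts from the matrix kernel, and it has to invert a skew moment matrix.

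Here we show that these stages can be omitted when only the level density is wanted. We interpolate a polynomial at the eigenvalues and take the average. The denominators of the interpolation formula cancel against the Vandermonde factor, and the linear identity that remains determines the density. From random matrix theory we use only the joint density of the eigenvalues, and not even its normalization constant. We also obtain single positive sums for the entropy in place of the alternating multiple sums of \cite{KP}, and with them we prove the ordering of the three classes for all $M\ge N\ge2$.

Several ingredients are borrowed. For $\beta=2$, the fact that the averaged interpolant is an orthogonal projection goes back to Ermakov and Zolotukhin \cite{EZ,GBV}. Correlation kernels of all three classes are known to be expressible through averages of characteristic polynomials \cite{BS}. Our first-order differential operator is that of \cite{AFNM}, and the removal of the trace constraint is standard \cite{Page,ZS}. The expansion in appendix~\ref{appL} is essentially that of Hutn\'{\i}k \cite[Theorem 2.5]{Hut}. Starting from the known orthogonal density, he used it to write the correction to the mean singular value as a positive series, and he also obtained an inequality from the first term. We know of no earlier use of interpolation to derive the densities for $\beta=1,4$, and of no earlier proof of the ordering.

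Section~\ref{secWL} states the Wishart-Laguerre densities. Section~\ref{secB} introduces the bipartite system, and section~\ref{secFT} gives the densities of its Schmidt eigenvalues. The entropies and their ordering are in section~\ref{secE}, and section~\ref{secC} concludes. Complete proofs are in the appendices, the central one being appendix~\ref{appD}.

\section{Wishart-Laguerre ensemble}\label{secWL}

\subsection{Joint density of eigenvalues}

Throughout, $M\ge N\ge2$. Let $X$ be an $N\times M$ real, complex or quaternion matrix whose real components are independent centred Gaussians of variance $1/2$. The eigenvalues of $XX^\dagger$, with each Kramers pair counted once for $\beta=4$, have the joint density \cite[chapter 3]{For}
\begin{equation}\label{jpd}
P(x_1,\dots,x_N)\propto|\Delta_N(x_1,\dots,x_N)|^\beta\prod_{j=1}^N x_j^{\frac\beta2(M-N+1)-1}e^{-x_j},\qquad x_j>0,
\end{equation}
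where $\Delta_N=\prod_{j<k}(x_j-x_k)$. The level density $R^{(\beta)}$ is $N$ times the marginal density of $x_1$.

\subsection{Level densities}

Put $\alpha=M-N$ for $\beta=1,2$ and $\alpha=2(M-N)$ for $\beta=4$, and let
\[
b=\frac{\alpha+1}2,\qquad v(x)=x^{b-1}e^{-x/2},\qquad w(x)=x\,v(x)^2=x^\alpha e^{-x}.
\]
We write $L_j(x)=\sum_{i=0}^j\binom{j+\alpha}{j-i}(-x)^i/i!$ for the Laguerre polynomials. Three sequences of constants occur:
\begin{equation}\label{const}
h_j=\frac{\Gamma(j+\alpha+1)}{j!},\qquad
\sigma_j=\frac{2^{1-b}\,\Gamma(\frac{j+1}2)}{\Gamma(\frac{j+1}2+b)},\qquad
\tau_j=h_j\sigma_j=\frac{2^b\,\Gamma(\frac j2+b)}{\Gamma(\frac j2+1)}.
\end{equation}
The last equality is the duplication formula. A prime on a sum will restrict it to $j\equiv n\pmod 2$. Define
\begin{equation}\label{KF}
K_n=\sum_{j<n}\frac{L_j^2}{h_j},\qquad
F_n=K_n-\frac{L_n}{\tau_n}\psum_{j<n}\sigma_jL_j,
\end{equation}
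which are polynomials of degree at most $2n-2$. With $\Gamma(b,x)=\int_x^\infty z^{b-1}e^{-z}dz$, set
\begin{equation}\label{sn}
s_n(x)=1\quad(n\text{ even}),\qquad s_n(x)=\frac{2\Gamma(b,x/2)}{\Gamma(b)}-1\quad(n\text{ odd}).
\end{equation}
We prove in appendix~\ref{appD} that the unitary, orthogonal and symplectic densities are
\begin{align}
R^{(2)}(x)&=w(x)K_N(x),\label{R2}\\
\tfrac12R^{(1)}(x/2)&=w(x)F_{N-1}(x)+\frac{v(x)s_{N-1}(x)L_{N-1}(x)}{\tau_{N-1}},\label{R1}\\
R^{(4)}(x)&=\tfrac12w(x)F_{2N}(x).\label{R4}
\end{align}
These are equations (7), (11) and (12) of \cite{KP}. To compare (\ref{R1}) with the form given there, add the term $j=n$ to both sums in (\ref{KF}), which leaves $F_n$ unchanged. The three formulae hold for the density (\ref{jpd}) with any real $M>N-1$.

\section{Bipartite system}\label{secB}

A pure state of two subsystems of dimensions $N$ and $M$ is specified by an $N\times M$ matrix of coefficients with unit Hilbert-Schmidt norm. We take it uniformly distributed on the real, complex or quaternion unit sphere. By rotation invariance of the Gaussian law, this matrix can be realized as $X/(\operatorname{tr}XX^\dagger)^{1/2}$. The reduced density matrix of the smaller subsystem is then $XX^\dagger/\operatorname{tr}XX^\dagger$, and its eigenvalues, the Schmidt eigenvalues, are
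\[
\lambda_j=x_j/r,\qquad r=x_1+\dots+x_N.
\]

\section{Fixed trace ensembles}\label{secFT}

\subsection{Joint density of Schmidt eigenvalues}

Let $D=\beta MN/2$. Under the substitution $x_j=r\lambda_j$, the measure (\ref{jpd}) factorizes into $r^{D-1}e^{-r}dr/\Gamma(D)$ and a density proportional to
\[
\delta\Big(\sum_j\lambda_j-1\Big)\,|\Delta_N(\lambda_1,\dots,\lambda_N)|^\beta\prod_j\lambda_j^{\frac\beta2(M-N+1)-1}.
\]
Thus $r$ is independent of the $\lambda_j$, and their level density $\cR^{(\beta)}$ satisfies
\begin{equation}\label{mom}
\int_0^1\lambda^k\cR^{(\beta)}(\lambda)\,d\lambda=\frac{\Gamma(D)}{\Gamma(D+k)}\int_0^\infty x^kR^{(\beta)}(x)\,dx,\qquad k=0,1,2,\dots
\end{equation}

\subsection{Level densities of Schmidt eigenvalues}

Write $[f]_i$ for the coefficient of $x^i$ in a polynomial $f$. For $-1<p<D-1$ put
\[
\phi_p(\lambda)=\frac{\Gamma(D)}{\Gamma(D-p-1)}\,\lambda^p(1-\lambda)^{D-p-2}\quad(0<\lambda<1),\qquad\phi_p(\lambda)=0\quad(\lambda\ge1).
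\]
In appendix~\ref{appF} we deduce from (\ref{R2})--(\ref{mom}) that
\begin{align}
\cR^{(2)}(\lambda)&=\sum_{i=0}^{2N-2}[K_N]_i\,\phi_{\alpha+i}(\lambda),\label{FT2}\\
\cR^{(1)}(\lambda)&=2\sum_{i=0}^{2N-4}[F_{N-1}]_i\,\phi_{\alpha+i}(2\lambda)
+\sum_{i=0}^{N-1}\frac{2^{b+i}[L_{N-1}]_i}{\tau_{N-1}}\,\phi_{b+i-1}(\lambda)\,\epsilon_i(\lambda),\label{FT1}\\
\cR^{(4)}(\lambda)&=\frac12\sum_{i=0}^{4N-2}[F_{2N}]_i\,\phi_{\alpha+i}(\lambda),\label{FT4}
\end{align}
where
\[
\epsilon_i(\lambda)=1\quad(N\text{ odd}),\qquad\epsilon_i(\lambda)=1-2I_{\lambda/(1-\lambda)}(b,D-2b-i)\quad(N\text{ even}).
\]
Here $I_z(b,c)=\int_0^zt^{b-1}(1-t)^{c-1}dt/B(b,c)$ is the regularized incomplete beta function. We set $I_z=1$ for $z\ge1$, and $I_z(b,0)=0$ for $z<1$. The value $c=0$ occurs only for $N=2$.

The densities in \cite{KP} are written with hypergeometric functions. These arise on summing over the coefficients of one Laguerre factor, since for $p+j<D-1$ a comparison of terms gives
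\[
\sum_{i=0}^jc^i[L_j]_i\,\phi_{p+i}(\lambda)=\binom{j+\alpha}{j}\phi_p(\lambda)\;{}_2F_1\Big(-j,\,p+2-D;\,\alpha+1;\,\frac{c\lambda}{\lambda-1}\Big).
\]

\section{Average von Neumann entropy}\label{secE}

Let $E^{(\beta)}=E^{(\beta)}(M,N)$ be the average of $-\sum_j\lambda_j\ln\lambda_j$, and let $\psi=\Gamma'/\Gamma$. We have $\sum_jx_j\ln x_j=r\ln r+r\sum_j\lambda_j\ln\lambda_j$, and the averages of $r$ and $r\ln r$ are $D$ and $D\psi(D+1)$. By independence,
\begin{equation}\label{red}
E^{(\beta)}=\psi(D+1)-\frac1D\int_0^\infty x\ln x\;R^{(\beta)}(x)\,dx.
\end{equation}
The integral is evaluated in appendix~\ref{appE}, with the results
\begin{align}
E^{(2)}&=\psi(MN+1)-\psi(M+1)-\frac{N-1}{2M},\label{E2}\\
E^{(1)}&=\psi\Big(\frac{MN}2+1\Big)+\ln2-\psi(M+1)-\frac{N-1}{2M}-\frac{S_1}{MN},\label{E1}\\
E^{(4)}&=\psi(2MN+1)-\psi(2M+1)-\frac{2N-1}{4M}+\frac{S_4}{4MN}.\label{E4}
\end{align}
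The first is Page's formula. In the other two, with $(z)_k=z(z+1)\cdots(z+k-1)$,
\begin{align}
S_1&=\sum_{k=1}^\infty\frac{(\frac N2)_k}{(\frac{M+1}2)_k}\left[\frac{M}{2k(2k-1)}-\frac{N-1}{2k(2k+1)}\right],\label{S1}\\
S_4&=\sum_{k=1}^N\frac{(-N)_k}{(\frac12-M)_k}\left[\frac{2M-2k+1}{2k(2k-1)}-\frac{2N-2k}{2k(2k+1)}\right].\label{S4}
\end{align}
Every term of both sums is positive, and (\ref{S1}) covers both parities of $N$.

The series $S_1$ also has a finite evaluation, proved in appendix~\ref{appS}:
\begin{equation}\label{fin}
S_1=2Y_{M,N}-N-\frac{M+N-1}2\Big[\psi\Big(\frac{M+1}2\Big)-\psi\Big(\frac{M-N+1}2\Big)\Big].
\end{equation}
Here $Y_{M,1}=1$, $Y_{2,2}=1+2G$ and $Y_{3,2}=1+2\ln2$, with $G$ Catalan's constant, and
\begin{equation}\label{Y}
\begin{aligned}
Y_{M,N}&=1+\frac{(M-1)(N-1)}{(M-2)(N-2)}\,Y_{M-2,N-2}\qquad(N\ge3),\\
Y_{M+2,2}&=\frac{M+1}M\,Y_{M,2}-\frac2{M-1}.
\end{aligned}
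\end{equation}
Table~\ref{tab} lists the first cases. The entropies agree with those tabulated in \cite{KP}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|cc|cc|ccc|}
\hline
$M$&$N$&$S_1$&$S_4$&$E^{(1)}$&$E^{(2)}$&$E^{(4)}$\\\hline
2&2&$4G-3$&$16/9$&0.27718&0.33333&0.37063\\
3&2&$4\ln2-2$&$28/15$&0.39772&0.45000&0.48099\\
3&3&$9/2-5\ln2$&$191/75$&0.59987&0.66230&0.69918\\
4&2&$6G-14/3$&$40/21$&0.46451&0.50952&0.53490\\\hline
\end{tabular}
\caption{The two sums and the average entropies in small dimensions.}\label{tab}
\end{table}

We now prove that, for all $M\ge N\ge2$,
\begin{equation}\label{order}
E^{(1)}(M,N)<E^{(2)}(M,N)<E^{(4)}(M,N).
\end{equation}
Keeping only the term $k=1$ in (\ref{S1}) and (\ref{S4}) gives
\[
S_1\ge\frac{N(3M-N+1)}{6(M+1)}\ge\frac{2M+1}{3(M+1)}\ge\frac59,\qquad
S_4\ge N\Big(1-\frac{2N-2}{3(2M-1)}\Big)>\frac43.
\]
For $z>0$, the duplication formula and the series for $\psi$ give
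\[
\eta(z):=\psi\Big(\frac z2+1\Big)+\ln2-\psi(z+1)=\sum_{k\ge1}\frac{(-1)^{k-1}}{z+k}=\int_0^\infty\frac{e^{-zt}}{1+e^t}\,dt.
\]
Since $\frac12-\frac t4<(1+e^t)^{-1}<\frac12$ for $t>0$, we have $\frac1{2z}-\frac1{4z^2}<\eta(z)<\frac1{2z}$. Hence (\ref{E2})--(\ref{E4}) yield
\begin{align*}
MN\big(E^{(2)}-E^{(1)}\big)&=S_1-MN\,\eta(MN)>\frac59-\frac12>0,\\
4MN\big(E^{(4)}-E^{(2)}\big)&=S_4-4MN\,\eta(2MN)-4MN\Big(\frac1{4M}-\eta(2M)\Big)>\frac43-1-\frac N{4M}>0,
\end{align*}
which proves (\ref{order}).

The behaviour in large dimensions can be read from the same sums. Drop the negative term in each bracket. What multiplies $1/(2k(2k-1))$ is then at most $N$ in (\ref{S1}), while in (\ref{S4}) it is $2N\prod_{i=1}^{k-1}\frac{2N-2i}{2M+1-2i}\le2N$. So $S_1\le N\ln2$ and $S_4\le2N\ln2$, and in all three classes
\[
E^{(\beta)}=\ln N-\frac N{2M}+O(1/M),
\]
uniformly for $2\le N\le M$.

If both members of each Kramers pair are counted, the symplectic entropy becomes $E^{(4)}(M,N)+\ln2$. This exceeds $E^{(2)}(2M,2N)$, as stated in \cite{KP}, because the difference is $\eta(4MN)+S_4/(4MN)$. A further remark there, that half of this entropy exceeds $E^{(2)}(M,N)$, is not true in general: the table of \cite{KP} gives $0.824<0.922$ at $M=N=4$.

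\section{Conclusion}\label{secC}

Averaging an interpolation formula over its nodes determines the Wishart-Laguerre level density in each of the three classes. From it we obtained the density of Schmidt eigenvalues and the average entropy, and we proved that for $M\ge N\ge2$ the symplectic class has the largest average entropy of the three. The Pfaffian theory gives the higher correlation functions as well, which we have not treated. It is not needed for the averages considered here.

\appendix
\numberwithin{equation}{section}

\section{Laguerre polynomials}\label{appL}

Integrals over $x$ run over $(0,\infty)$, and $\langle f,g\rangle=\int wfg\,dx$. For $\alpha>-1$ we use three classical facts \cite[section 5.1]{Sz}:
\begin{gather}
\langle L_j,L_k\rangle=h_j\delta_{jk},\label{orth}\\
xL_k=(2k+\alpha+1)L_k-(k+1)L_{k+1}-(k+\alpha)L_{k-1},\qquad L_{-1}=0,\label{rec}\\
g_t(x):=\sum_{j\ge0}t^jL_j(x)=(1-t)^{-\alpha-1}e^{-xt/(1-t)},\qquad|t|<1.\label{gen}
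\end{gather}
The last series also converges in $L^2(w)$, since $\sum_jh_jt^{2j}<\infty$.

Suppose that $\langle f,f\rangle$, $\int v|f|\,dx$ and $\sum_j|\langle f,L_j\rangle|$ are finite. We claim that
\begin{equation}\label{exp}
\int v\,s_nf\,dx=\psum_{j\ge0}\sigma_j\langle f,L_j\rangle;
\end{equation}
compare \cite[Theorem 2.5]{Hut}. By (\ref{sn}), $\Gamma(b)s_n(x)=\int_0^\infty\sgn(z-x/2)^nz^{b-1}e^{-z}dz$. The substitution $z=\frac x2\cdot\frac{1+t}{1-t}$ turns this into
\[
v(x)s_n(x)=\frac{2^{1-b}}{\Gamma(b)}\int_{-1}^1(\sgn t)^n(1-t^2)^{b-1}\,w(x)g_t(x)\,dt.
\]
Multiply by $f$ and integrate over $x$. Fubini's theorem applies, because the case $n=0$ shows that the integral of the absolute value is $\int v|f|\,dx$. The inner integral becomes $\langle f,g_t\rangle=\sum_jt^j\langle f,L_j\rangle$, which converges uniformly in $t$. Finally, $\int_{-1}^1(\sgn t)^nt^j(1-t^2)^{b-1}dt$ equals $B(\frac{j+1}2,b)$ for $j\equiv n\pmod2$ and zero otherwise. This proves (\ref{exp}). In particular
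\begin{equation}\label{tau}
\int v\,s_nL_j\,dx=\begin{cases}\tau_j,&j\equiv n\pmod2,\\0,&\text{otherwise.}\end{cases}
\end{equation}

\section{Proofs of equations (\ref{R2})--(\ref{R4})}\label{appD}

For $\beta=1$ we first double the eigenvalues. The joint density is then $C|\Delta_N|^\beta\prod_ju(x_j)$, where $u=v,\,w,\,xw$ for $\beta=1,2,4$ respectively. Call its level density $\varrho$. Put
\[
\chi_i(x)=\prod_{j\ne i}(x-x_j),\qquad\chi=\chi_1,\qquad d\nu=NC\,|\Delta_{N-1}(x_2,\dots,x_N)|^\beta\prod_{j\ge2}u(x_j)\,dx_j.
\]
By symmetry of the joint density,
\begin{equation}\label{avg}
\mathbb E\sum_if(x_i,\chi_i)=\int u(x)\int|\chi(x)|^\beta f(x,\chi)\,d\nu\,dx,\qquad\varrho(x)=u(x)\int|\chi(x)|^\beta d\nu.
\end{equation}
In each use below, $|\chi(x)|^\beta$ cancels the denominator of $f$, so the integrals converge absolutely.

We also need the operator $\cA p=2xp'+(\alpha+1-x)p$. It raises the degree of a nonzero polynomial by exactly one, and
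\begin{equation}\label{A}
v\,\cA p=2(xvp)',\qquad w\,\cA p=xwp'+(xwp)'.
\end{equation}
For $\alpha>-1$, both $xv$ and $xw$ vanish at $0$ and decay exponentially at $\infty$.

Fix $y>0$. For $\deg p<N$, Lagrange's formula reads $p(y)=\sum_ip(x_i)\chi_i(y)/\chi_i(x_i)$. Averaging it by (\ref{avg}) gives
\begin{equation}\label{rep}
p(y)=\int u\,p\,H\,dx,\qquad\text{where}\quad H(x)=\int\chi(y)\,\frac{|\chi(x)|^\beta}{\chi(x)}\,d\nu.
\end{equation}
Moreover $\varrho(y)=u(y)H(y)$.

\subsection*{Unitary case}

Here $H$ is a polynomial of degree less than $N$. Taking $p=L_j$ in (\ref{rep}) gives $H=\sum_{j<N}L_j(y)L_j/h_j$, which proves (\ref{R2}).

\subsection*{Orthogonal case}

Let $n=N-1$. Now $H(x)=\int\chi(y)\sgn\chi(x)\,d\nu$, so that
\begin{equation}\label{bc}
H(0)=(-1)^nH(\infty).
\end{equation}
The step function $\sgn\chi$ jumps at $x_2$ by $2\prod_{k\ge3}\sgn(x_2-x_k)$. These signs remove the absolute values from the factor $\prod_{k\ge3}|x_2-x_k|$ of $d\nu$. The $n$ jumps contribute equally, and hence $H(x)=H(0)+\int_0^xv(t)q(t)\,dt$ with
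\[
q(t)=2nNC\,(y-t)\int|\Delta_{N-2}(x_3,\dots,x_N)|\prod_{k\ge3}(t-x_k)(y-x_k)v(x_k)\,dx_k.
\]
(For $N=2$ the integral is 1.) All we need is that $q$ is a polynomial of degree at most $n$. It is therefore a linear combination of $1,\cA L_0,\dots,\cA L_{n-1}$. By (\ref{A}), $H$ is then a linear combination of $xvL_0,\dots,xvL_{n-1}$, of $\Gamma(b,x/2)$ and of $1$. Condition (\ref{bc}) forces the last two terms to form a multiple of $s_n$. Thus
\[
H=xv\sum_{j<n}c_jL_j+c\,s_n.
\]
Insert this in (\ref{rep}) and use (\ref{orth}) and (\ref{tau}). The choice $p=L_n$ gives $c=L_n(y)/\tau_n$. The choice $p=L_j$ with $j<n$ gives $c_j=L_j(y)/h_j-c\sigma_j$ if $j\equiv n\pmod 2$, and $c_j=L_j(y)/h_j$ otherwise. With these values, $\varrho(y)=v(y)H(y)$ is (\ref{R1}).

\subsection*{Symplectic case}

Let $n=2N$, and use each eigenvalue as a double node. Put $q_i(x)=(x-y)\chi_i(x)^2$. For $\deg p<n$, Hermite's formula reads
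\[
p(y)=\sum_i\frac{\chi_i(y)^2}{\chi_i(x_i)^4}\,\big(pq_i'-p'q_i\big)(x_i).
\]
It expresses that the residues of $p(x)/[(x-y)\prod_j(x-x_j)^2]$ sum to zero, the residue at $x_i$ being $(p/q_i)'(x_i)$. Average by (\ref{avg}) and integrate by parts, using (\ref{A}):
\[
p(y)=\int xw\,(pQ'-p'Q)\,dx=\langle p,\cA Q\rangle,\qquad\text{where}\quad Q(x)=(x-y)\int\chi(x)^2\chi(y)^2d\nu.
\]
Since $\cA Q$ is a polynomial of degree $n$, it follows that
\[
\cA Q=\sum_{j<n}\frac{L_j(y)}{h_j}L_j+cL_n
\]
for some constant $c$. By (\ref{A}), $\int v\,\cA Q\,dx=0$. As $s_n=1$, equation (\ref{tau}) gives $c\,\tau_n=-\sum'_{j<n}\sigma_jL_j(y)$, so $(\cA Q)(y)=F_n(y)$. On the other hand $Q(y)=0$, and therefore
\[
(\cA Q)(y)=2yQ'(y)=2y\int\chi(y)^4d\nu=\frac{2\varrho(y)}{w(y)}.
\]
This proves (\ref{R4}).

\medskip
The three arguments apply to every real $\alpha>-1$. For $\beta=4$ the range $M>N-1$ means $\alpha>-2$. Both sides of (\ref{R4}) are real analytic in $\alpha$ on that range, since $1/h_j$, $\sigma_j$ and $1/\tau_n$ are entire, so the formula extends to it.

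\section{Proofs of equations (\ref{FT2})--(\ref{FT4})}\label{appF}

Write $f\mapsto\phi$ when $f$ on $(0,\infty)$ and $\phi$ on $(0,1)$ have moments related as in (\ref{mom}). The relation is linear. It determines $\phi$ almost everywhere, because an integrable function on $(0,1)$ is determined by its moments. The gamma and beta integrals give
\begin{equation}\label{rule}
(\kappa x)^pe^{-\kappa x}\mapsto\phi_p(\kappa\lambda),\qquad\kappa\ge1,\quad-1<p<D-1.
\end{equation}
Apply this to each monomial in (\ref{R2})--(\ref{R4}). The smallest value of $D-p-1$ is $(M-1)(N-1)$ in (\ref{FT2}) and $2(M-1)(N-1)-1$ in (\ref{FT4}). In the two sums of (\ref{FT1}) it is $\frac12(M-2)(N-2)+1$ and $\frac12(M-1)(N-1)$. All four are positive, so (\ref{rule}) applies.

Only the incomplete gamma function remains, for $\beta=1$ and $N$ even. It occurs in the terms
\[
x^pe^{-x}\,\Gamma(b,x)=\int_1^\infty z^{b-1}x^{p+b}e^{-(1+z)x}dz,\qquad p=b+i-1,\quad0\le i<N.
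\]
Put $c=D-p-b-1=D-2b-i$, so that $c\ge M(N-2)/2\ge0$. If $c>0$, apply (\ref{rule}) to the positive integrand and substitute $t=\lambda z/(1-\lambda)$. This gives
\[
x^pe^{-x}\,\frac{\Gamma(b,x)}{\Gamma(b)}\mapsto\phi_p(\lambda)\big[1-I_{\lambda/(1-\lambda)}(b,c)\big].
\]
This relation between moments holds for every real $D>p+b+1$. The case $c=0$ follows by letting $D$ decrease to $p+b+1$, by dominated convergence. Together with (\ref{sn}), it produces the factor $\epsilon_i$ in (\ref{FT1}).

\section{Proofs of equations (\ref{E2})--(\ref{E4})}\label{appE}

We need the integrals $\Lambda_{jk}=\langle x\ln x\,L_j,L_k\rangle$. As is usual for such integrals (see, for example, \cite{KP}), we differentiate in the parameter. Applying $\partial_\alpha$ to (\ref{gen}) multiplies it by $-\ln(1-t)$, so $\partial_\alpha L_j=\sum_{k<j}L_k/(j-k)$. Applying $\partial_\alpha$ to (\ref{orth}) therefore gives
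\[
\langle\ln x\,L_j,L_j\rangle=h_j\psi(j+\alpha+1),\qquad\langle\ln x\,L_j,L_k\rangle=-\frac{h_k}{j-k}\quad(k<j).
\]
Combining this with (\ref{rec}) and $(j+1)h_{j+1}=(j+\alpha+1)h_j$, we get
\begin{align}
\Lambda_{jj}/h_j&=(2j+\alpha+1)\psi(j+\alpha+1)+2j+1,\label{diag}\\
\Lambda_{j,j+d}/h_j&=\frac{j+\alpha+1}{d-1}-\frac{2j+\alpha+1}d+\frac j{d+1}
=\frac{j+\alpha+1}{d(d-1)}-\frac j{d(d+1)}\qquad(d\ge2).\label{off}
\end{align}
By (\ref{diag}), induction on $n$ and $\psi(z+1)=\psi(z)+1/z$,
\begin{equation}\label{T}
T_n:=\sum_{j<n}\frac{\Lambda_{jj}}{h_j}=n(n+\alpha)\psi(n+\alpha+1)+\frac{n(n-1)}2.
\end{equation}

For $\beta=2$ the integral in (\ref{red}) is $T_N$, which gives (\ref{E2}).

For $\beta=1$ take $n=N-1$. The function $f=x\ln x\,L_n$ satisfies the hypotheses of (\ref{exp}), since $\Lambda_{nj}=O(j^{-2})$ by (\ref{off}). When (\ref{R1}) is integrated against $x\ln x$, the terms $j<n$ of (\ref{exp}) cancel the primed sum in $F_n$, and the term $j=n$ completes $T_n$ to $T_N$. Hence
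\[
\int x\ln x\;\tfrac12R^{(1)}(x/2)\,dx=T_N+\sum_{k\ge1}\frac{\sigma_{n+2k}}{\sigma_n}\,\frac{\Lambda_{n,n+2k}}{h_n}=T_N+S_1,
\]
by (\ref{const}) and (\ref{off}). Since $\int xR^{(1)}dx=D$, the integral in (\ref{red}) is $\frac12(T_N+S_1)-D\ln2$. This gives (\ref{E1}).

For $\beta=4$ take $n=2N$. Equations (\ref{R4}), (\ref{const}) and (\ref{off}) give
\[
2\int x\ln x\;R^{(4)}(x)\,dx=T_n-\sum_{k=1}^N\frac{\tau_{n-2k}}{\tau_n}\,\frac{\Lambda_{n-2k,n}}{h_{n-2k}}=T_{2N}-S_4,
\]
and (\ref{E4}) follows.

\section{Finite form of the orthogonal sum}\label{appS}

With $b=(M-N+1)/2$, let
\[
Z_m=\int_0^1t^{m-1}(1-t^2)^{b-1}dt=\tfrac12B\big(\tfrac m2,b\big),\qquad J_m=\int_0^1t^m(1-t^2)^{b-1}\artanh t\,dt,
\]
and define $Y_{M,N}=MJ_N/Z_N$. Integrating the derivative of $t^{N-1}(1-t^2)^b\artanh t$ over $(0,1)$ gives
\begin{equation}\label{J}
MJ_N=Z_N+(N-1)J_{N-2}.
\end{equation}
This holds also for $N=1$, with the last term absent, so $Y_{M,1}=1$.

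In (\ref{S1}) the ratio of Pochhammer symbols is $Z_{N+2k}/Z_N$, and the bracket is $\frac M{2k-1}+\frac{N-1}{2k+1}-\frac{M+N-1}{2k}$. Summing the three series under the integral sign, we find
\[
S_1=\frac{MJ_N+(N-1)(J_{N-2}-Z_N)}{Z_N}+\frac{M+N-1}2\,\partial_b\ln Z_N,
\]
which is (\ref{fin}) by (\ref{J}). The first recurrence in (\ref{Y}) follows from (\ref{J}) and $Z_{N-2}/Z_N=(M-1)/(N-2)$.

For $N=2$ we have $Z_2=1/(M-1)$ and $Y_{M,2}=1+(M-1)J_0$. Raising $M$ by 2 replaces $J_0$ by $J_0-J_2$, which equals $[(M-1)J_0-Z_2]/M$ by (\ref{J}). This is the second recurrence. Finally, $t=\tanh z$ gives $J_0=\int_0^\infty z(\cosh z)^{1-M}dz$, which is $2G$ for $M=2$ and $\ln2$ for $M=3$.

\end{document}
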